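# Physical State Reconstruction for Any Polynomial Structure of at Most 2n−3 Unknown Parameters in a SISO Linear System with a Known Sensor and a Generic Nominal Part

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive observers of the physical state of overparametrized linear systems rest on the hypothesis that the physical parameters can be recalculated from the transfer function. We show that, generically, this follows from a count of the parameters. Consider a single-input single-output system of order $n$ with a known output vector, whose matrices are a known nominal part plus an arbitrary polynomial function of $n_\theta$ non-redundant unknown parameters. If $n_\theta\le 2n-3$, then for almost every nominal part the parameters are rational functions of the transfer function coefficients. For almost all parameter values, a division-free adaptive observer then exponentially reconstructs the physical state and a disturbance generated by a known exosystem, provided that the signals are bounded and finitely exciting. The bound is sharp: for each $n\ge2$ there is a linear structure with $2n-2$ parameters for which no such observer exists for almost every nominal part.

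## I. Introduction

The classical adaptive observers of *Carroll* and *Lindorff* [1], *Lüders* and *Narendra* [2] and *Kreisselmeier* [3] work in canonical coordinates. They estimate a virtual state $\xi$ and the vector $\psi\in\mathbb R^{2n}$ of transfer function coefficients. The physical state differs from $\xi$ by a similarity matrix that depends on the unknown physical parameters $\theta\in\mathbb R^{n_\theta}$.

*Glushchenko* and *Lastochkin* [4] recovered the physical state of overparametrized systems, in which the coefficients $\psi$ are known functions of a smaller number of parameters. In [5] they also reconstructed a disturbance, and further designs followed in [6], [7]. These results assume that the Jacobian of $\psi(\theta)$ has full rank and that a global inverse is available in a division-free form $\mathcal G(\psi)\theta=\mathcal S(\psi)$ (Hypothesis 1 of [5]). In [7] such hypotheses are said to be usually met, but they have to be verified separately for each plant.

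The theory of structural identifiability [8], [9] does not settle this matter. It offers elimination algorithms for a given model [10] and criteria for special families of models [11]. A Jacobian of full rank gives only local identifiability, which need not be global (see [12] for a recent result on networks). The inequality $n_\theta\le 2n$ is used only as a necessary condition.

This paper proves that a slightly stronger inequality is sufficient, however the parameters enter the model, if the *known* part of the model is generic. For polynomial structures with non-redundant parameters and a known output vector, the results are as follows.

1. If $n_\theta\le 2n-3$, then a relation $\mathcal G(\psi)\theta=\mathcal S(\psi)$ exists. If $n_\theta\le n-2$, then every minimal plant of the family is determined by its transfer function (Theorem 1).
2. The bound $2n-3$ cannot be increased for any $n\ge2$ (Theorem 2).
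3. Under this bound, the physical state and the disturbance are reconstructed for generic $\theta$ from bounded, finitely exciting signals (Theorem 3).

The problem statement of [5] already requires $n_\theta\le n$, which implies our bound for all $n\ge3$.

Genericity here concerns all entries of the nominal matrices. A particular sparse model may be exceptional, although almost every arbitrarily small change of its known part is not. Corollary 1 treats a prescribed collocated sensor and actuator.

The closest earlier result is due to *Helton*, *Rosenthal* and *Wang* [13], in the line of work on inverse eigenvalue problems [14]. For a generic complex matrix, they showed that perturbations from a linear space assign almost all spectra exactly when the space has dimension at least $n$ and contains a matrix with nonzero trace. That theorem concerns existence and the $n$ characteristic coefficients, whereas ours concerns uniqueness and the whole transfer function.

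The passage from one pair of parameter values to a whole family follows the embedding theorems [15], [16]. There the perturbation enters linearly through a rich class of measurement functions. Here only constant matrices are perturbed, and the main work is the codimension estimate of Lemma 1. Its proof borrows from *Crawley-Boevey* [17] the idea of counting solutions of a commutator equation by their direct sum decompositions. The observer is assembled from known blocks [3], [6], [18], [19].

The following definitions are used.

**Definition 1.** *A property holds for **generic** points of a vector space if it holds outside a proper algebraic subset. In particular, it then holds on an open dense set of full measure.*

**Definition 2.** *A regressor $\varphi$ is finitely exciting over $[t_0,t_e]$, written $\varphi\in\mathrm{FE}$, if $\int_{t_0}^{t_e}\varphi\varphi^{\mathrm T}d\tau$ is positive definite.*

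## II. Problem Statement

Let $n\ge2$, and let $\mathbb M=\mathbb R^{n\times n}\times\mathbb R^{n}\times\mathbb R^{1\times n}$ be the space of triples $\Sigma=(A,B,C)$. We consider the system

$$
\begin{gathered}
\dot x=A(\theta)x+B(\theta)u+D(\theta)\delta,\qquad y=C(\theta)x,\\
\big(A(\theta),B(\theta),C(\theta)\big)=\Sigma_0+\Theta(\theta).
\end{gathered}\tag{1}
$$

Here $\Sigma_0\in\mathbb M$ is the known *nominal part*. The *structure* $\Theta=(\Theta_A,\Theta_B,\Theta_C):\mathbb R^{n_\theta}\to\mathbb M$ and the vector $D\not\equiv0$ are known polynomial mappings. The parameters $\theta$ and the initial state are unknown, and only the scalars $u$ and $y$ are measured.

**Assumption 1.** *The signals $u$ and $x$ are bounded.*

**Assumption 2.** *The disturbance is bounded and satisfies $\dot x_\delta=\mathcal A_\delta x_\delta$, $\delta=h_\delta^{\mathrm T}x_\delta$. The pair $(h_\delta^{\mathrm T},\mathcal A_\delta)$ is known and observable, and $x_\delta(t_0)\in\mathbb R^{n_\delta}$ is unknown.*

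**Assumption 3.** *The parameters are non-redundant: $\theta$ is a rational function of the entries of $\Theta(\theta)$.*

**Assumption 4.** *Either $\Theta_C\equiv0$, or $\Theta_B\equiv0$, or the Jacobian of $\Theta_A$ has generic rank at least $n_\theta-n+1$.*

Assumption 3 holds for every injective linear structure, and it is necessary for $\theta$ to be a rational function of the transfer function coefficients. Assumption 4 holds whenever the output vector is known, as in [5]. Its last alternative says that fewer than $n$ parameters affect only $B$ and $C$.

For $\Sigma\in\mathbb M$ put

$$
\chi(s)=\det(sI-A)=s^n+\sum_{i=1}^na_is^{n-i},\qquad
N(s)=C\,\mathrm{adj}(sI-A)B=\sum_{i=1}^nb_is^{n-i},
$$

and $\Psi(\Sigma)=\mathrm{col}\{a_1,\dots,a_n,b_1,\dots,b_n\}$. We write $\psi(\theta)=\Psi(\Sigma_0+\Theta(\theta))$. A triple is *minimal* if it is controllable and observable, that is, if $\chi$ and $N$ are coprime.

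**Goal.** Let $x_e=\mathrm{col}\{x,x_\delta\}$. Find the largest $n_\theta$ such that, for every structure satisfying Assumptions 3 and 4 and for generic $\Sigma_0$, some observer ensures

$$
\lim_{t\to\infty}\|\hat x_e(t)-x_e(t)\|=0\quad(\exp)\tag{2}
$$

for generic $\theta$ under finite excitation.

## III. Main Result

We first determine when $\psi(\theta)$ can be inverted. The inverse is then turned into a linear regression equation (LRE), from which the observer is obtained.

### A. Recalculation of the Physical Parameters

Fix a change $H$ of the system matrices. The next lemma bounds the set of plants whose transfer function is unaffected by it. Dimensions are complex, and $\mathbb M_{\mathbb C}$ is the complexification of $\mathbb M$.

**Lemma 1.** *Let $H=(X,\beta,\zeta)\in\mathbb M_{\mathbb C}$ be nonzero, and let*

$$
\mathcal V_H=\{\Sigma\in\mathbb M_{\mathbb C}:\ \Sigma\text{ is minimal},\ \Psi(\Sigma+H)=\Psi(\Sigma)\}.
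$$

*(i) If $X\neq0$, then $\operatorname{codim}\mathcal V_H\ge 2n-2$.*

*(ii) If $X=0$, then $\operatorname{codim}\mathcal V_H\ge n$. If in addition $\beta=0$ or $\zeta=0$, then $\mathcal V_H$ is empty.*

*The proof is given in Appendices A and B.*

Nothing is assumed about the rank, spectrum or sparsity of $H$. For this reason the lemma applies to every structure.

**Theorem 1.** *Let Assumptions 3 and 4 hold and let $n_\theta\le2n-3$. For generic $\Sigma_0\in\mathbb M$ the following statements are true.*

*(i) There are a real scalar polynomial $\mathcal G$ and a real vector polynomial $\mathcal S$ such that*

$$
\mathcal G(\psi(\theta))\,\theta=\mathcal S(\psi(\theta))\ \text{ for all }\theta,\qquad \mathcal G\circ\psi\not\equiv0. \tag{3}
$$

*(ii) Suppose moreover that $n_\theta\le n-2$, and that $\Theta_C\equiv0$ or $\Theta_B\equiv0$. Whenever $\Sigma_0+\Theta(\theta)$ is minimal, the equality $\psi(\theta')=\psi(\theta)$ implies $\Theta(\theta')=\Theta(\theta)$.*

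*The proof is given in Appendix C.*

Differentiation of (3) shows that $\nabla_\theta\psi$ has rank $n_\theta$ wherever $\mathcal G\neq0$. So the Jacobian condition of [5] holds for generic $\theta$ as well.

**Remark 1.** Hypothesis 1 of [5] uses exactly $n_\theta$ selected coefficients, while (3) may use all of them. The extra coefficients are needed for a rational inverse. Take $\Theta(\theta)=\theta^2H_1+\theta^3H_2$ with scalar $\theta$ and linearly independent $H_1,H_2$. No coefficient has degree one in $\theta$, so no single coefficient has a rational inverse, whatever $\Sigma_0$ is. Nevertheless, Theorem 1 applies if $n\ge3$.

**Remark 2.** The location of the uncertainty need not be known. Apply the dimension count of Appendix C to each of the finitely many choices of $2n-3$ entries of $(A,B)$. It shows that, for a generic plant, any other plant with the same $C$ and the same transfer function differs from it in at least $2n-2$ entries.

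The sensor and the actuator can also be prescribed, at a small cost in the bound. Let $e_1$ be the first unit vector.

**Corollary 1.** *Let $n\ge3$, $A(\theta)=A_0+\Theta_A(\theta)$, $C=e_1^{\mathrm T}$ and $B(\theta)=b(\theta)e_1$ with a polynomial $b\not\equiv0$. Let $\theta$ be a rational function of the entries of $\Theta_A$ other than the $(1,1)$ entry. Suppose that $n_\theta\le2n-5$ and that the Jacobian of the lower right $(n-1)\times(n-1)$ block of $\Theta_A$ has generic rank at least $n_\theta-n+2$. (Both inequalities hold if $n_\theta\le n-2$.) Then (3) holds for generic $A_0$.*

*The proof is given in Appendix C.*

With one parameter more than in Theorem 1, the conclusion can fail even over the real numbers.

**Theorem 2.** *Let the parameters be additive changes of the $2n-2$ off-diagonal entries in the first row and the first column of $A$. For generic $\Sigma_0$ there is a real affine involution $\theta\mapsto\theta'$, different from the identity, such that $\psi(\theta')=\psi(\theta)$ for all $\theta$. For such $\Sigma_0$, no observer ensures $\hat x-x\to0$ for almost all $\theta$ and all trajectories that satisfy Assumptions 1 and 2 and have a finitely exciting regressor (6).*

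*The proof is given in Appendix D.*

### B. Parametrization

Let $n_e=n+n_\delta$ and $\chi_\delta(s)=\det(sI-\mathcal A_\delta)$. Choose a monic Hurwitz polynomial $\chi_f$ of degree $n_e$, and let $A_f$ be its companion matrix in the observer form. If the extended system with the state $x_e$ is observable, then $x_e=T_I(\theta)\xi$, where $T_I$ is rational in $\theta$ and

$$
\dot\xi=A_f\xi+p_ay+p_bu,\qquad y=e_1^{\mathrm T}\xi. \tag{4}
$$

Here $p_a$ and $p_b$ are the coefficient vectors of $\chi_f-\chi\chi_\delta$ and $N\chi_\delta$. They are affine in $\psi$, so $p_ay+p_bu=f(y)+F(y,u)\psi$ with known linear mappings $f$ and $F$. As in [3], [19], introduce the filters

$$
\dot z=A_fz+f(y),\qquad \dot\Omega=A_f\Omega+F(y,u),\qquad z(t_0)=0,\quad\Omega(t_0)=0. \tag{5}
$$

With $\Phi=\begin{bmatrix}\Omega&e^{A_f(t-t_0)}\end{bmatrix}$ and $\eta=\mathrm{col}\{\psi,\xi(t_0)\}$, we have

$$
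\xi=z+\Phi\eta,\qquad y-e_1^{\mathrm T}z=\varphi^{\mathrm T}\eta,\qquad \varphi=\Phi^{\mathrm T}e_1. \tag{6}
$$

Regressor extension and mixing [18] with a constant $\sigma>0$ give

$$
\begin{gathered}
\Gamma(t)=\int_{t_0}^te^{-\sigma(\tau-t_0)}\varphi\varphi^{\mathrm T}d\tau,\qquad \Delta=\det\Gamma,\\
\mathcal Y(t)=\mathrm{adj}\{\Gamma(t)\}\int_{t_0}^te^{-\sigma(\tau-t_0)}\varphi\,(y-e_1^{\mathrm T}z)\,d\tau=\Delta(t)\,\eta .
\end{gathered}\tag{7}
$$

Let $\mathcal Y_\psi=\Delta\psi$ denote the first $2n$ entries of $\mathcal Y$.

**Lemma 2.** *Let Assumptions 1–4 hold, let $n_\theta\le2n-3$, and let $\Sigma_0$ be generic. There are a scalar polynomial $\mathcal P$ and a matrix polynomial $\mathcal Q$ such that, for generic $\theta$:*

*(i) the extended system is observable, $\mathcal P(\psi)\neq0$, and $\mathcal P(\psi)T_I=\mathcal Q(\psi)$;*

*(ii) $\varphi\in\mathrm{FE}$ over $[t_0,t_e]$ unless $u$ coincides almost everywhere on this interval with an exponential polynomial.*

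*The proof is given in Appendix E.*

Take an integer $\ell\ge1$ that bounds the degrees of $\mathcal P$ and $\mathcal Q$. The expressions

$$
\mathcal M=\Delta^\ell\mathcal P(\mathcal Y_\psi/\Delta),\qquad \mathcal Y_T=\Delta^\ell\mathcal Q(\mathcal Y_\psi/\Delta)
$$

are polynomials in the measurable signals $\Delta$ and $\mathcal Y_\psi$, so they are evaluated without division. They satisfy the LRE

$$
\mathcal Y_T(t)=\mathcal M(t)\,T_I(\theta),\qquad \mathcal M(t)=\Delta^\ell(t)\,\mathcal P(\psi). \tag{8}
$$

### C. Identification and Observation

We use an observer of the algebraic type proposed in [6], with $\gamma_1,\gamma_2>0$ and arbitrary initial estimates:

$$
\begin{gathered}
\dot{\hat\eta}=-\gamma_1\Delta(\Delta\hat\eta-\mathcal Y),\qquad
\dot{\hat T}_I=-\gamma_2\mathcal M(\mathcal M\hat T_I-\mathcal Y_T),\\
\hat x_e=\hat T_I\,(z+\Phi\hat\eta).
\end{gathered}\tag{9}
$$

**Theorem 3.** *Let Assumptions 1–4 hold and let $n_\theta\le2n-3$. For generic $\Sigma_0$, and then for generic $\theta$, the observer (5), (7)–(9) achieves (2) along every trajectory with $\varphi\in\mathrm{FE}$.*

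*The proof is given in Appendix F.*

By Theorems 2 and 3, the number sought in the Goal is exactly $2n-3$.

## IV. Illustrative Example

Consider three lags in series with unknown rates and a known constant $\varepsilon$:

$$
A(\theta)=\begin{bmatrix}-\theta_1&0&0\\1&-\theta_2&0\\0&1&-\theta_3\end{bmatrix},\qquad
B=\begin{bmatrix}1\\ \varepsilon\\0\end{bmatrix},\qquad
C=\begin{bmatrix}0&-\varepsilon&1\end{bmatrix}.
$$

Here $n_\theta=3=2n-3$, and

$$
\chi=\prod_{i=1}^3(s+\theta_i),\qquad N=\big(1+\varepsilon(s+\theta_1)\big)\big(1-\varepsilon(s+\theta_3)\big).
$$

The nominal part with $\varepsilon=0$ is exceptional. The Jacobian has full rank when the rates are distinct, yet all six permutations of the rates give the same transfer function.

For every $\varepsilon\neq0$ the ambiguity disappears, because

$$
\begin{aligned}
\theta_1+\theta_3&=-b_2/\varepsilon^2, &\quad \theta_2&=a_1-(\theta_1+\theta_3),\\
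\theta_1\theta_3&=a_2-\theta_2(\theta_1+\theta_3), &\quad \theta_1-\theta_3&=(b_3-1+\varepsilon^2\theta_1\theta_3)/\varepsilon .
\end{aligned}
$$

Thus (3) holds with $\mathcal G=1$ and a quadratic $\mathcal S$ that uses four coefficients. For instance, $\varepsilon=1$ and $\psi=\mathrm{col}\{9,23,15,-1,-6,-8\}$ give the four values $6,\,3,\,5,\,-4$ in turn, whence $\theta=\mathrm{col}\{1,3,5\}$. The formulas also show that the inverse becomes ill-conditioned as the nominal part approaches the exceptional one.

## V. Conclusion

For a single-input single-output system with a known output vector and a generic nominal part, the inequality $n_\theta\le2n-3$ replaces the identifiability hypotheses of [4], [5]. It does so for every polynomial structure with non-redundant parameters, and no larger bound has this property. For generic parameters, the physical state and the disturbance are then reconstructed without division from bounded, finitely exciting signals.

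The result does not decide whether a given sparse nominal part is exceptional. It also does not bound the degree or the noise sensitivity of the polynomials in (3), which have to be found offline by elimination. These questions and the exact bound for multivariable systems are left open.

## Appendix

In Appendices A–C we work over $\mathbb C$. All sets are constructible, and the empty set has infinite codimension.

### A. Auxiliary Results on Conjugacy Classes

Let $\mathcal O(X)$ be the conjugacy class of a square matrix $X$, and let $[X,W]=XW-WX$. Three standard facts are used.

**F1.** The tangent space to $\mathcal O(X)$ at $X'$ consists of the matrices $[W,X']$, and $\operatorname{tr}(R[W,X'])=\operatorname{tr}(W[X',R])$. Let $\mathfrak a$ be a linear space of matrices. It follows that a common level set of the functions $\operatorname{tr}(R\,\cdot)$, $R\in\mathfrak a$, has codimension at least $\dim[X',\mathfrak a]$ in $\mathcal O(X)$ near its point $X'$.

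**F2.** Let $s(X_1,X_2)$ be the rank of the mapping $W\mapsto X_1W-WX_2$. It is symmetric in its arguments, and it vanishes only if $X_1$ and $X_2$ are scalar matrices with the same eigenvalue. Moreover,

$$
\dim\mathcal O(X_1\oplus\dots\oplus X_k)=\sum_i\dim\mathcal O(X_i)+2\sum_{i<j}s(X_i,X_j).
$$

For a fixed direct sum decomposition, the block diagonal members of $\mathcal O(X)$ form finitely many products of conjugacy classes.

**F3.** Consider a $GL_n$-invariant relation between two objects. With the second object fixed, it defines a subset of the orbit of the first, and conversely. These two subsets have the same codimension in their orbits, since both codimensions can be computed in $GL_n$.

**Lemma A1.** *Let $\mathcal U$ be a space of columns and $\mathcal W$ a space of rows. Suppose that $v_0\in\mathcal U$ and $w_0\in\mathcal W$ satisfy $Xv_0\notin\mathbb Cv_0$ and $w_0X\notin\mathbb Cw_0$. Then*

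$$
\dim[X,\mathcal U\otimes\mathcal W]\ge\dim\mathcal U+\dim\mathcal W-2 .
$$

*If $Xv_0\notin\mathcal U$, the right-hand side can be increased by one.*

*Proof.* The matrices $R=v_0w+vw_0$ with $v\in\mathcal U$, $w\in\mathcal W$ form a space of dimension $\dim\mathcal U+\dim\mathcal W-1$. Let such an $R\neq0$ commute with $X$. Its column space and row space are then invariant under $X$.

If $R$ had rank one, its column space would be $\mathbb Cv_0$ or its row space would be $\mathbb Cw_0$, which is impossible. So $R$ has rank two, its column space is $\operatorname{span}\{v_0,Xv_0\}\subset\mathcal U$, and its row space is $\operatorname{span}\{w_0,w_0X\}$. In particular, no such $R$ exists if $Xv_0\notin\mathcal U$.

In general, the commuting matrices $R$ can be viewed as a linear space of $2\times2$ matrices with no nonzero singular member. Over $\mathbb C$ such a space has dimension at most one. ∎

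**Lemma A2.** *Let $X$ be nonscalar. Let $P_1,\dots,P_m$ be nonzero projectors with sum $I$ and $P_iP_j=0$ for $i\ne j$. Then every common level set of the functions $\operatorname{tr}(P_i\,\cdot)$ has codimension at least $m-1$ in $\mathcal O(X)$.*

*Proof.* For $X'\in\mathcal O(X)$, join $i$ and $j$ by an edge if $P_iX'P_j\ne0$ or $P_jX'P_i\neq0$. It suffices to consider those $X'$ whose graph has a given partition into $k$ connected components.

These matrices are block diagonal with $k$ blocks, so they lie in finitely many products of conjugacy classes. Since $X$ is nonscalar, the pairs of blocks with $s\ge1$ form a connected graph on the $k$ blocks. By F2, each product has codimension at least $k-1$.

The matrix $\sum t_iP_i$ commutes with $X'$ exactly when $t_i$ is constant on each component. By F1, applied inside the product, the level set has further codimension at least $m-k$ near $X'$. The sum is $m-1$. ∎

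For a matrix $Z$ we use the following notation:

- $\mathfrak z$ is its centralizer, and $\mathfrak z^\perp$ is the orthogonal complement of $\mathfrak z$ for the trace form;
- $\mathcal K=\ker Z$ and $\mathcal I=\operatorname{im}Z$, while $\mathcal K^\perp$ and $\mathcal I^\perp$ are the spaces of rows that annihilate them;
- $\nu=\dim\mathcal K$ and $\rho=n-\nu$;
- $d$ is the number of distinct nonzero eigenvalues, and $\Pi_1,\dots,\Pi_d$ are their spectral projectors.

The space $\mathcal R=\mathcal K\otimes\mathcal I^\perp$ lies in $\mathfrak z$. Hence

$$
X\in\mathfrak z^\perp\ \Longrightarrow\ X\mathcal K\subset\mathcal I. \tag{A1}
$$

**Lemma A3.** *If $\operatorname{rank}X\ge2$, then $Y=\mathcal O(X)\cap\mathfrak z^\perp$ has codimension at least $2\nu+d-2$ in $\mathcal O(X)$.*

*Proof.* Suppose that $Y$ is nonempty. Then $Z\neq0$, and $\operatorname{tr}X=0$ because $I\in\mathfrak z$. So $X$ is nonscalar. The projectors onto the Jordan blocks of $Z$ belong to $\mathfrak z$, and there are at least $\nu+d$ of them. Lemma A2 gives

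$$
\operatorname{codim}Y\ge\nu+d-1. \tag{A2}
$$

This bound needs only $X\neq0$, and it proves the lemma for $\nu\le1$, in particular for $n=2$. Let now $\nu\ge2$. We use induction on $n$ and cover $Y$ by three subsets.

*Case 1: the points $X'$ for which $\mathbb C^n$ is a direct sum of two nonzero subspaces invariant under both $Z$ and $X'$.*

Let $G$ be the group of invertible elements of $\mathfrak z$. By the Jordan theorem, there are finitely many $Z$-invariant decompositions up to the action of $G$. So this subset is a finite union of sets $G\cdot(Y_1\times Y_2)$. Here $Z=Z_1\oplus Z_2$, $X_1\oplus X_2\in\mathcal O(X)$, and $Y_i=\mathcal O(X_i)\cap\mathfrak z_i^\perp$. Let $n_i,\nu_i,d_i$ refer to the blocks. Let $c_i$ be the codimension of $Y_i$ in $\mathcal O(X_i)$, and put $s=s(X_1,X_2)$.

Write $\mathfrak z=\mathfrak z_{\rm diag}\oplus\mathfrak z_{\rm off}$ for the block diagonal and off-diagonal parts, and take $X'\in Y_1\times Y_2$. On the off-diagonal matrices consider the skew form $\operatorname{tr}(X'[W,W'])$. Its kernel consists of those that commute with $X'$, so its rank is $2s$. The form vanishes on $\mathfrak z_{\rm off}$, since $[\mathfrak z,\mathfrak z]\subset\mathfrak z$ and $X'\in\mathfrak z^\perp$. Therefore

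$$
\dim[X',\mathfrak z_{\rm off}]\le s .
$$

The block diagonal elements of $G$ preserve $Y_1\times Y_2$. Computing the rank of the differential of the action at smooth points, we get

$$
\dim G\cdot(Y_1\times Y_2)\le\dim Y_1+\dim Y_2+s.
$$

By F2, the codimension of this set is at least $c_1+c_2+s$. Note that $\nu=\nu_1+\nu_2$ and $d\le d_1+d_2$.

Suppose that one block, say $X_2$, is zero. Then $\operatorname{rank}X_1\ge2$, and $c_1\ge2\nu_1+d_1-2$ by induction. Also $s=n_2\operatorname{rank}X_1\ge2n_2\ge2\nu_2+d_2$. The required bound follows.

Suppose that both blocks are nonzero. Then both are nonscalar, and $Z_1,Z_2\neq0$, so $n\ge\nu+2$. By (A2), $c_1+c_2\ge\nu+d-2$. Lemma A1, applied to the columns of the first block and the rows of the second, gives $s\ge n-2\ge\nu$. The required bound follows again.

*Case 2: the points $X'$ that act as a scalar on $\mathcal K$, or act as a scalar on $\mathcal I^\perp$ from the right.*

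Transposition exchanges these alternatives, so let $(X'-\lambda I)\mathcal K=0$. There are finitely many possible values of $\lambda$. Put $r=\operatorname{rank}(X-\lambda I)\ge1$, write $X'=g^{-1}Xg$, and compute codimensions in the set of all $g\in GL_n$.

The condition $g\mathcal K\subset\ker(X-\lambda I)$ has codimension $\nu r$. Let $\bar X$ be the operator induced by $X'$ on $\mathbb C^n/\mathcal K$. When $g$ varies with $g\mathcal K$ fixed, $\bar X$ is conjugated by the whole group $GL(\mathbb C^n/\mathcal K)$.

Each Jordan block projector $P$ of $Z$ induces a projector $\bar P$ on the quotient. The condition $\operatorname{tr}(PX')=0$ becomes

$$
\operatorname{tr}(\bar P\bar X)=-\lambda\operatorname{tr}(P|_{\mathcal K}).
$$

At least $d$ of the projectors $\bar P$ are nonzero. If $\lambda\ne0$, then $\mathcal K\subset\mathcal I$ by (A1), so $Z$ has no zero block of size one. In that case at least $\nu+d$ of them are nonzero, and $\rho\ge\nu+d$.

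If $\bar X$ is nonscalar, Lemma A2 applies to it.

- For $\lambda=0$ we have $r\ge2$, and the total codimension is at least $2\nu+d-1$.
- For $\lambda\ne0$ it is at least $\nu+(\nu+d-1)$.

If $\bar X=\mu I$, then $\nu\lambda+\rho\mu=\operatorname{tr}X=0$.

- For $\lambda\neq0$ we get $\mu\neq\lambda$, so $g\mathcal K=\ker(X-\lambda I)$. This condition has codimension $\nu\rho\ge\nu(\nu+d)\ge2\nu+d-1$.
- For $\lambda=0$ we get $\mu=0$, so $\operatorname{im}X\subset g\mathcal K\subset\ker X$ and $2\le r\le\min\{\nu,\rho\}$. This condition has codimension
$$
\nu\rho-(\nu-r)(\rho-r)=r(n-r)\ge2n-4\ge2\nu+\rho-2\ge2\nu+d-2 .
$$

*Case 3: the remaining points $X'$.*

Since Case 1 is excluded, every matrix that commutes with both $Z$ and $X'$ has a single eigenvalue. Since Case 2 is excluded, there are $v_0\in\mathcal K$ and $w_0\in\mathcal I^\perp$ that satisfy the conditions of Lemma A1 for $X'$. Consider the matrices

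$$
R+\sum_{i=1}^dt_i\Pi_i\in\mathfrak z,\qquad R\in\mathcal R. \tag{A3}
$$

Each $t_i$ is an eigenvalue of (A3), because $R$ vanishes on $\operatorname{im}\Pi_i\subset\mathcal I$.

Let $\mathcal K\cap\mathcal I\neq0$. The matrix (A3) vanishes on this intersection, so it can commute with $X'$ only if all $t_i$ are zero. By Lemma A1,

$$
\dim[X',\mathfrak z]\ge\dim[X',\mathcal R]+d\ge2\nu-2+d.
$$

Let $\mathcal K\cap\mathcal I=0$. Then $d\ge1$, and $X'v_0\notin\mathcal K$ by (A1). A matrix (A3) with $t_d=0$ can commute with $X'$ only if all $t_i$ are zero. By the second part of Lemma A1,

$$
\dim[X',\mathfrak z]\ge(2\nu-1)+(d-1).
$$

In both situations F1 gives the required bound. ∎

### B. Proof of Lemma 1

Let $\Sigma=(A,B,C)\in\mathcal V_H$. The triples $\Sigma$ and $\Sigma+H$ are minimal realizations of one transfer function. So there is an invertible $T=I+Z$ with $Z\neq0$ and

$$
TAT^{-1}-A=X,\qquad ZB=\beta,\qquad -CT^{-1}Z=\zeta. \tag{A4}
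$$

For fixed $Z$ these equations are linear in $\Sigma$. They are solvable exactly when

$$
X\in\mathfrak z^\perp,\qquad\beta\in\mathcal I,\qquad\zeta\in\mathcal K^\perp, \tag{A5}
$$

and their solutions then form an affine space of dimension $\dim\mathfrak z+2\nu$.

The matrices $Z$ fall into finitely many families according to their Jordan type. Each family consists of conjugacy classes of dimension $n^2-\dim\mathfrak z$, indexed by the $d$ nonzero eigenvalues. Suppose that the admissible $Z$ have codimension at least $c$ in each class of a family. Then this family contributes to $\mathcal V_H$ a set of dimension at most

$$
d+(n^2-\dim\mathfrak z-c)+(\dim\mathfrak z+2\nu)=n^2+2\nu+d-c. \tag{A6}
$$

Since $\dim\mathbb M_{\mathbb C}=n^2+2n$, statement (i) follows from the bound $c\ge2\nu+d-2$. By F3, we may estimate $c$ with $Z$ fixed and $H$ moving in its orbit.

*Let $\operatorname{rank}X\ge2$.* The bound is Lemma A3.

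*Let $X=vw$ have rank one.* By (A1), either $w\in\mathcal K^\perp$ or $v\in\mathcal I$. The duality $(A,B,C)\mapsto(A^{\mathrm T},C^{\mathrm T},B^{\mathrm T})$, $T\mapsto T^{-\mathrm T}$ exchanges these alternatives, so it suffices to treat $w\in\mathcal K^\perp$.

For $k\in\mathcal K$ we have $TAk=(A+X)Tk=Ak$. So $\mathcal K$ is a proper $A$-invariant subspace. Controllability gives $B\notin\mathcal K$, that is, $\beta\neq0$. The following conditions must hold:

$$
\beta\in\mathcal I,\qquad w\in\mathcal K^\perp,\qquad w\Pi_iv=0\quad(i=1,\dots,d). \tag{A7}
$$

In a basis adapted to the spectral decomposition of $Z$, the bilinear forms $w\Pi_iv$ involve disjoint groups of variables. They remain nonzero on $\mathcal K^\perp\times\mathcal I$. Hence they impose $d$ independent conditions in both of the following counts.

- If $\beta$ is not parallel to $v$, the orbit of $(v,\beta,w)$ has dimension $3n-2$, since it is open in a level set of $wv$ and $w\beta$. The solutions of (A7) have dimension $3n-2\nu-d$. So $c\ge2\nu+d-2$.
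- If $\beta$ is parallel to $v$, then $v\in\mathcal I$. The orbit of $(v,w)$ has dimension $2n-1$, and the solutions have dimension $2n-2\nu-d$. So $c\ge2\nu+d-1$.

This proves (i).

*Let $X=0$.* Then $T$ commutes with $A$. If $\beta=0$, then $T$ fixes all vectors $A^jB$, so $T=I$, a contradiction. The case $\zeta=0$ is dual.

Otherwise the orbit of $(\beta,\zeta)$ has dimension $2n-1$, and (A5) leaves a set of dimension at most $2n-2\nu$. So $c\ge2\nu-1$. If $\nu\ge1$, then (A6) is at most $n^2+d+1\le n^2+n$. If $\nu=0$, it is at most $n^2+d\le n^2+n$. This proves (ii). ∎

### C. Proofs of Theorem 1 and Corollary 1

Let $\mathcal B\subset\mathbb M_{\mathbb C}\times\mathbb C^{n_\theta}$ consist of the pairs $(\Sigma_0,\theta)$ such that either $\Sigma_0+\Theta(\theta)$ is not minimal, or some $\theta'$ satisfies

$$
H=\Theta(\theta')-\Theta(\theta)\neq0,\qquad\Sigma_0+\Theta(\theta)\in\mathcal V_H. \tag{A8}
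$$

Fix a generic $\theta$ and count the pairs $(\theta',\Sigma_0)$ in (A8) by Lemma 1. Those with $\Theta_A(\theta')\neq\Theta_A(\theta)$ form a set of dimension at most

$$
n_\theta+\dim\mathbb M_{\mathbb C}-(2n-2)<\dim\mathbb M_{\mathbb C}.
$$

Pairs with $\Theta_A(\theta')=\Theta_A(\theta)$ do not exist if $\Theta_C\equiv0$ or $\Theta_B\equiv0$. Under the last alternative of Assumption 4, the generic fibre of $\Theta_A$ has dimension at most $n-1$. These pairs then form a set of dimension at most $(n-1)+\dim\mathbb M_{\mathbb C}-n$.

The nonminimal triples form a hypersurface. So the section of $\mathcal B$ over a generic $\theta$ has positive codimension, and hence so does $\mathcal B$. Let $P(\Sigma_0,\theta)$ be a nonzero polynomial that vanishes on $\mathcal B$. The real $\Sigma_0$ with $P(\Sigma_0,\cdot)\equiv0$ form a proper algebraic subset of $\mathbb M$.

For any other real $\Sigma_0$, Assumption 3 shows that $\psi$ is injective on a nonempty Zariski open subset of $\mathbb C^{n_\theta}$. In characteristic zero such a mapping is birational onto the closure of its image. This gives (3) with complex coefficients. Since $\psi$ has real coefficients, we may pass to the real parts or to the imaginary parts of the coefficients of $\mathcal G$ and $\mathcal S$. One of these choices keeps $\mathcal G\circ\psi\not\equiv0$, which proves (i).

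For (ii), let $\theta$ vary as well. The triples $(\theta,\theta',\Sigma_0)$ in (A8) form a set of dimension at most $2n_\theta+\dim\mathbb M_{\mathbb C}-(2n-2)<\dim\mathbb M_{\mathbb C}$. Its projection misses a generic $\Sigma_0$. ∎

To prove Corollary 1, write $A=\begin{bmatrix}a&w\\ v&A_1\end{bmatrix}$. Let $\chi_1$ and $N_1$ be the polynomials of the triple $(A_1,v,w)$ of order $n-1$. Then

$$
N=b\chi_1,\qquad\chi=(s-a)\chi_1-N_1.
$$

So $\chi_1$ is obtained by normalizing $N$, and $-N_1$ is the remainder of $\chi$ modulo $\chi_1$. Their coefficients are therefore rational in $\psi$. The triple $(A_1,v,w)$ has a generic nominal part and satisfies the conditions of Theorem 1 with $n-1$ in place of $n$. ∎

### D. Proof of Theorem 2

Partition $A$ as above, and write $B=\mathrm{col}\{b_*,B_1\}$ and $C=\begin{bmatrix}c_*&C_1\end{bmatrix}$. The unknowns are $v$ and $w$. For generic $\Sigma_0$ we have $b_*c_*\neq0$, and the known triple $(A_1,B_1,C_1)$ is minimal. With $J=\mathrm{adj}(sI-A_1)$, put

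$$
g=C_1JB_1,\qquad p=c_*\chi_1+C_1Jv,\qquad q=b_*\chi_1+wJB_1.
$$

The Schur complement formula gives

$$
\chi=(s-a)\chi_1-N_1,\qquad N\chi_1=g\chi+pq,\qquad N_1=wJv. \tag{A9}
$$

Hence $gN_1\equiv pq$ modulo $\chi_1$. The known polynomials $g$ and $\chi_1$ are coprime, and $\deg N_1<\deg\chi_1$. So the product $pq$ determines $N_1$, and by (A9) it determines $\psi$.

By minimality, $v\mapsto p$ and $w\mapsto q$ are affine bijections onto the polynomials of degree $n-1$ with the leading coefficients $c_*$ and $b_*$, respectively. Therefore

$$
(p,q)\mapsto\Big(\frac{c_*}{b_*}\,q,\ \frac{b_*}{c_*}\,p\Big)
$$

defines a real affine involution $\theta\mapsto\theta'$. It is not the identity, and it preserves $pq$, hence $\psi$.

This involution preserves null sets. So every set of full measure contains a pair $\theta\neq\theta'$ for which both plants are minimal. They are related by a similarity $T\neq I$. Choose $x_*$ with $Tx_*\neq x_*$, and take zero initial conditions for both plants and the exosystem.

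Let $u$ vanish on an initial part of $[t_0,t_e]$ and then steer the first plant from $0$ to $x_*$ and back to $0$ by the time $t_e$. Extend $u$ periodically. Both trajectories are bounded. Since $u$ is not an exponential polynomial, the argument in Appendix E gives $\varphi\in\mathrm{FE}$; that argument needs only minimality.

The two plants produce the same output, but their states differ by $(T-I)x_*$ once in every period. No estimate can converge to both. ∎

### E. Proof of Lemma 2

*(i)* The determinant of the extended observability matrix is a polynomial in $(\Sigma_0,\theta)$. We check that it is not identically zero. Take $\theta$ with $D(\theta)\neq0$. Choose $\Sigma_0$ so that $A$ has no common eigenvalue with $\mathcal A_\delta$ and the transfer function from $\delta$ to $y$ is $1/\chi(s)$. The Hautus test and Assumption 2 then show that the extended system is observable.

Thus, for generic $\Sigma_0$ and then generic $\theta$, the plant is minimal and the extended system is observable. The matrix $T_I$ is rational in $\theta$. Substituting $\theta=\mathcal S(\psi)/\mathcal G(\psi)$ from (3) and clearing denominators, we obtain $\mathcal P$ and $\mathcal Q$ with $\mathcal P\circ\psi\not\equiv0$.

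*(ii)* Let $\varphi^{\mathrm T}\tilde\eta\equiv0$ on $[t_0,t_e]$ for a constant vector $\tilde\eta=\mathrm{col}\{\tilde\psi,\tilde\xi_0\}$. Let $\tilde\chi$ and $\tilde N$ be the polynomials of degree less than $n$ whose coefficients form $\tilde\psi$. Below, polynomials act as differential operators in the sense of distributions.

Applying $\chi_f$ to $\varphi^{\mathrm T}\tilde\eta$ gives $\chi_\delta(\tilde Nu-\tilde\chi y)=0$. The plant satisfies $\chi_\delta(Nu-\chi y)=0$. Elimination of $y$ yields

$$
\chi_\delta\,(\chi\tilde N-\tilde\chi N)\,u=0\quad\text{on }(t_0,t_e).
$$

If $u$ is not an exponential polynomial, then $\chi\tilde N=\tilde\chi N$. Since $\chi$ and $N$ are coprime and $\deg\tilde\chi<n$, we get $\tilde\psi=0$. Then $e_1^{\mathrm T}e^{A_f(t-t_0)}\tilde\xi_0\equiv0$, so $\tilde\xi_0=0$. Hence the Gram matrix of $\varphi$ is positive definite. ∎

### F. Proof of Theorem 3

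The matrix $\Gamma(t)$ is nondecreasing, so $\Delta(t)\ge\Delta(t_e)>0$ for $t\ge t_e$. By (8) and Lemma 2, $|\mathcal M(t)|\ge|\mathcal M(t_e)|>0$ for these $t$.

The errors $\tilde\eta=\hat\eta-\eta$ and $\tilde T_I=\hat T_I-T_I$ satisfy

$$
\dot{\tilde\eta}=-\gamma_1\Delta^2\tilde\eta,\qquad\dot{\tilde T}_I=-\gamma_2\mathcal M^2\tilde T_I,
$$

so they decay exponentially. The signals $\xi$ and $\Phi$ are bounded, because $A_f$ is Hurwitz and $u,y$ are bounded. Finally, (6) and (9) give

$$
\hat x_e-x_e=\tilde T_I\,\xi+\hat T_I\,\Phi\,\tilde\eta,
$$

which proves (2). ∎

## References

[1] R. Carroll and D. Lindorff, "An adaptive observer for single-input single-output linear systems," *IEEE Trans. Autom. Control*, vol. 18, no. 5, 1973.

[2] G. Lüders and K. S. Narendra, "An adaptive observer and identifier for a linear system," *IEEE Trans. Autom. Control*, vol. 18, no. 5, 1973.

[3] G. Kreisselmeier, "Adaptive observers with exponential rate of convergence," *IEEE Trans. Autom. Control*, vol. 22, no. 1, 1977.

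[4] A. Glushchenko and K. Lastochkin, "Exponentially stable adaptive observation for systems parameterized by unknown physical parameters," arXiv:2212.08405, 2022.

[5] A. Glushchenko and K. Lastochkin, "Extended adaptive observer for linear systems with overparametrization," arXiv:2301.06169, 2023.

[6] A. Glushchenko and K. Lastochkin, "Parameter estimation-based extended observer for linear systems with polynomial overparameterization," arXiv:2302.13705, 2023.

[7] A. Glushchenko and K. Lastochkin, "Parameter estimation-based states reconstruction of uncertain linear systems with overparameterization and unknown additive perturbations," arXiv:2308.10289, 2023.

[8] R. Bellman and K. J. Åström, "On structural identifiability," *Math. Biosci.*, vol. 7, 1970.

[9] K. Glover and J. C. Willems, "Parametrizations of linear dynamical systems: Canonical forms and identifiability," *IEEE Trans. Autom. Control*, vol. 19, no. 6, 1974.

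[10] H. Hong, A. Ovchinnikov, G. Pogudin, and C. Yap, "Global identifiability of differential models," *Comm. Pure Appl. Math.*, vol. 73, no. 9, 2020.

[11] N. Meshkat and A. Shiu, "Structural identifiability of compartmental models: Recent progress and future directions," arXiv:2507.04496, 2025.

[12] A. Hansson, "Generic local identifiability does not imply generic global identifiability in linear dynamic networks," arXiv:2610.18228, 2026.

[13] W. Helton, J. Rosenthal, and X. Wang, "Matrix extensions and eigenvalue completions, the generic case," *Trans. Amer. Math. Soc.*, vol. 349, no. 8, 1997.

[14] S. Friedland, "Inverse eigenvalue problems," *Linear Algebra Appl.*, vol. 17, 1977.

[15] T. Sauer, J. A. Yorke, and M. Casdagli, "Embedology," *J. Stat. Phys.*, vol. 65, 1991.

[16] K. Barański, Y. Gutman, and A. Śpiewak, "A probabilistic Takens theorem," *Nonlinearity*, vol. 33, 2020.

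[17] W. Crawley-Boevey, "Geometry of the moment map for representations of quivers," *Compositio Math.*, vol. 126, 2001.

[18] S. Aranovskiy, A. Bobtsov, R. Ortega, and A. Pyrkin, "Performance enhancement of parameter estimators via dynamic regressor extension and mixing," *IEEE Trans. Autom. Control*, vol. 62, no. 7, 2017.

[19] R. Ortega, A. Bobtsov, N. Nikolaev, J. Schiffer, and D. Dochain, "Generalized parameter estimation-based observers: Application to power systems and chemical–biological reactors," *Automatica*, vol. 129, 2021.
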